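\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}

\title{The size of the hypothesis space of a deep binarised neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a fully connected network of sign neurons with $W$ parameters in $\pmo$ computes $(1+o(1))\,2^W/\prod_l 2^{U_l}U_l!$ different Boolean functions, where $U_l$ is the breadth of hidden layer $l$, and that almost every such network is determined by its truth table up to reordering and negating neurons. This holds for even breadths comparable to the (even) number of inputs $n$, at every depth up to $\sqrt n/\mathrm{polylog}\,n$. It follows that a budget of $\Theta(n^2)$ parameters gives the most functions when nearly all of it is spent on at most two hidden layers.
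\end{abstract}

\section{Introduction}

A large enough network of threshold neurons can compute any Boolean function. How many can it compute at a given size, and does the answer favour depth or breadth? \citet{SMA} approached the comparison of architectures by counting. For a network with $W$ parameters, each taking one of $V$ values, they bounded the number of functions by $O(V^W/\prod_l U_l!)$ as $V$ grows, and they concluded that a deeper network is richer than a shallower one with as many parameters. Two things are needed before such a conclusion can be tested:
\begin{itemize}
\item a matching lower bound, since many more parameter settings might coincide than the reordering of neurons explains;
\item a count in which $V$ stays fixed and the network grows, as it does for quantised networks in practice.
\end{itemize}

A matching lower bound amounts to saying that the function almost always determines the parameters. Results of that kind are known for $\tanh$ networks \citep{Sussmann,Fefferman} and for suitable open sets of ReLU networks \citep{RK,GM}. They give sharp covering number estimates for some fixed architectures \citep{DSX}. Their proofs use real inputs and a real output, in which a hidden neuron leaves a singularity or a crease. Neither is available in a binarised network \citep{Hubara}, where every input, weight and activity is a single bit. Such a network is a layered circuit of majority gates, and all that can be seen of it is a truth table.

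Much less is known about the number of truth tables. For deep threshold networks with real weights, \citet{BV} determined the \emph{logarithm} of this number up to a constant factor. \citet{OB} obtained estimates of the same precision for the metric entropy of quantised ReLU networks. This precision cannot detect the factor $\prod_l U_l!$. \citet{MLS} described the functions of random sign networks in the limit where the breadth grows and the number of inputs is fixed. For random reversible circuits, \citet{CHH} proved that complexity grows linearly for an exponentially long time, with a rate known up to factors polynomial in $n$. There is also reason to expect the parameters of a deep sign network to be well hidden, since its learnability decays exponentially with depth \citep{Das}.

In this paper we find the number of Boolean functions of a binarised network to within a factor $1+o(1)$. We prove that, for almost every choice of parameters, the only other choices with the same truth table are those obtained by reordering and negating hidden neurons. The layers need not taper, and the depth may be almost the square root of the breadth. To our knowledge this is the first asymptotic formula for the number of Boolean functions of a deep, fully connected threshold architecture, and the first identifiability theorem for one.

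We then use the formula to compare architectures of all depths that have $\Theta(n^2)$ parameters. A second hidden layer helps once the budget exceeds $n^2$, but spending a fixed share of the budget on further layers makes the hypothesis space smaller. So for binarised networks the inverse dependence on $\prod_l U_l!$ proposed by \citet{SMA} is correct, while the rule that deeper is richer is not.

\section{Binarised network as a hypothesis space}

An architecture consists of the number of inputs $U_0=n$ and the breadths $U_1,\dots,U_L$ of $L\ge1$ hidden layers. Throughout, all of $U_0,\dots,U_L$ are even. For a vector $x$ of signs we write $\bar x=(1,x)$, so that a bias is treated as a weight. A layer with weight matrix $A$ computes
\[
\Phi_A(x)=\sgn(A\bar x),
\]
where the sign is taken in each coordinate. A \emph{state} of the network is a tuple $\theta=(A_1,\dots,A_L,v)$ with $A_l\in\pmo^{U_l\times(U_{l-1}+1)}$ and $v\in\pmo^{U_L+1}$. It computes the function $h_\theta:\pmo^n\to\pmo$ given by
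\begin{equation}
h_\theta(x)=\sgn(v\cdot\bar y),\qquad y=\Phi_{A_L}\circ\dots\circ\Phi_{A_1}(x).
\end{equation}
Every neuron adds an odd number of signs, so ties do not occur. The number of parameters is
\begin{equation}
W=\sum_{l=1}^L(U_{l-1}+1)U_l+U_L+1 .
\end{equation}
The hypothesis space $\HH$ is the set of functions $h_\theta$ as $\theta$ ranges over the $2^W$ states. We write $S_l\subseteq\pmo^{U_l}$ for the set of activity patterns of layer $l$ that are produced by some input. Thus $S_0=\pmo^n$ and $S_l=\Phi_{A_l}(S_{l-1})$.

\section{Equivalence classes}

Two states are equivalent if they compute the same function. The neurons of a hidden layer can be reordered without changing the function. Since the sign function is odd, we can also negate the bias and all incoming and outgoing weights of any hidden neuron. As for $\tanh$ networks \citep{CLH}, these operations generate a group $G$ of order
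\[
|G|=\prod_{l=1}^L2^{U_l}\,U_l!\,.
\]

Some equivalence classes are much larger than an orbit of $G$. For example, two identical neurons with opposite outgoing weights cancel, whatever their incoming weights are. There are also reasons why a typical class might be large. A deep neuron is only ever shown the patterns in $S_{l-1}$, which can be a very small part of the cube, and its response has to pass through all later layers into one output bit. The following theorem says that almost no information is lost in these ways.

\begin{theorem}[Number of Boolean Functions]\label{thm:count}
There is an absolute constant $C$ with the following property. For a given architecture let
\[
u=\min_{0\le l\le L}U_l,\qquad \lambda=\max\Big\{\ln u,\ \max_{0\le l\le L}U_l/u\Big\},
\]
and suppose that $u\ge C$ and $L\le\sqrt u/\lambda^C$. Then
\[
|\HH|=(1+\varepsilon)\,\frac{2^W}{\prod_{l=1}^L2^{U_l}\,U_l!}\qquad\text{with }|\varepsilon|\le e^{-\lambda^2/C}.
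\]
Moreover, for all but a fraction $e^{-\lambda^2/C}$ of the states $\theta$, every state $\theta'$ with $h_{\theta'}=h_\theta$ lies in the $G$-orbit of $\theta$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:count}. The error term decays faster than any power of $u$. For breadths within a constant factor of $n$, the theorem covers depths up to $\sqrt n/\mathrm{polylog}\,n$. At depths up to $n^{0.49}$, it also allows the breadths to differ by a small power of $n$, in any order.

The same statement holds in the setting of \citet{SMA}, with real inputs and a linear output neuron, for parameters in $\pmo$ and any odd activation that equals $1$ on $[1,\infty)$, such as the hard $\tanh$. Indeed, $G$ preserves the function of that network, and that function determines $h_\theta$.

\subsection{Reading a state from its function}

The proof recovers a random state from its truth table, one layer at a time. Suppose the first $l-1$ layers are known. Take a pattern in $S_{l-1}$ at which one neuron of layer $l$ is about to switch, all the others are far from switching, and the output depends on that neuron. Near this pattern the rest of the network computes a signed majority, which displays the weights of the neuron. Looking for such critical points is familiar from the extraction of ReLU networks \citep{RK,CJM}. Three further steps are needed here.

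First, $S_{l-1}$ must contain such patterns together with their neighbours. A random layer pulls nearby patterns apart, but it keeps a small cluster together with probability about $e^{-\sqrt u}$, ignoring powers of $\lambda$ in the exponent. We start with almost exponentially many clusters and follow those that survive, much as one follows a characteristic in differential cryptanalysis \citep{BS}. This is the step that limits the depth. We reveal the neurons one at a time, as in the analysis of the perceptron by \citet{Talagrand}, and control each with hypercontractivity, in the spirit of \citet{KR}.

Second, the useful patterns are very rare, and the later layers might imitate a signed majority more often than they display a true one. We prove a test (Lemma~\ref{lem:test}) that excludes this for an arbitrary function in place of the later layers. Every signed majority that is seen has almost the weights of a true neuron. The test uses the weak correlation between a sum and one of its terms \citep[compare][]{DKS} and an argument of the type used by \citet{FKN}.

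Third, the test leaves far fewer than $\sqrt u$ wrong weights per neuron. That is accurate enough for one pattern to isolate the same neuron in two competing states at once, which forces their weights to agree exactly.

\subsection{Depth against breadth}

By Theorem~\ref{thm:count}, every parameter adds one bit to $\log_2|\HH|$, and every hidden neuron takes away about $\log_2n$ bits. The richest architecture should therefore be the one that holds its parameters in the fewest neurons. This is true even when the competitors may be arbitrarily deep or narrow.

\begin{theorem}[Richest Architecture]\label{thm:best}
Fix $\kappa>0$, and let $\alpha=\min\{\kappa,\sqrt\kappa\}$ and $\beta=\max\{0,\sqrt\kappa-1\}$. Over all architectures with $n$ inputs and $W\le\kappa n^2$, as $n\to\infty$,
\[
\max\log_2|\HH|=\kappa n^2-(\alpha+\beta+o(1))\,n\log_2n .
\]
Every maximising architecture has $U_1=(\alpha+o(1))n$ and $U_2=(\beta+o(1))n$, where $U_2=0$ if $L=1$. It has only $o(n^2)$ parameters after its second hidden layer.
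\end{theorem}

\noindent The proof is in Appendix~\ref{app:best}. Table~\ref{tbl} illustrates the case $\kappa=9$. For $L$ hidden layers of equal breadth $xn$, the budget gives $x+(L-1)x^2=9$, and the loss is $Lx$.

\begin{table}[ht]
\centering
\caption{The loss $\nu$ in $\log_2|\HH|=9n^2-(\nu+o(1))n\log_2n$, for $W=9n^2-O(n)$.}\label{tbl}
\medskip
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
 & \multicolumn{6}{c|}{equal breadths} & breadths $3n,2n$\\ \hline
Hidden layers & 1 & 2 & 3 & 4 & 9 & 35 & 2\\ \hline
Loss $\nu$ & 9 & 5.08 & 5.66 & 6.29 & 9 & 17.5 & 5\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

We have shown that the truth table of a typical binarised network retains all of its parameters, apart from the order and orientation of its neurons. Hence $W-\log_2|G|$ bits, up to an additive constant, are needed to describe most of these functions. At a fixed quadratic budget, depth enlarges the hypothesis space only as far as it reduces the number of neurons.

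The results are asymptotic. We have not tried to optimise $C$, and its value is far too large to say anything about networks of practical size. The recovery procedure is not efficient. The formula must fail at exponential depth, because $|\HH|\le2^{2^n}$. We do not know whether it continues to hold between depth $\sqrt n$ and that point, and we have not treated larger alphabets.

\appendix

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

We assume $L\lambda^{4000}\le\sqrt u$ and let $u\to\infty$. All implied constants are absolute. The state is uniformly random. A quantity is \emph{negligible} if it is $e^{-\Omega(\lambda^2)}$. Since $\lambda\ge\ln u$, a sum of $u^{O(1)}$ negligible quantities is negligible. It suffices to prove the theorem with negligible errors and then take $C$ large. We fix
\[
\rho=\lambda^{-2},\quad B=\frac u{\lambda^5},\quad b=2\Big\lfloor\frac u{\lambda^7}\Big\rfloor,\quad d=\frac{\sqrt u}{\lambda^{19}},\quad s=\lambda^{26},\quad s'=\frac{\sqrt u}{\lambda^{10}},
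\]
and let $r$ be the least odd integer with $r\ge\lambda^{50}$. We write $x^T$ for $x$ with the coordinates in $T$ negated. In auxiliary expressions $\sgn 0=1$. Two standard inequalities are used repeatedly.

\begin{lemma}[\citealp{Hoeffding}]\label{lem:hoeff}
Let $Y$ be the mean of $m$ independent $[0,1]$-valued variables, or of $m$ draws without replacement from a population in $[0,1]$. Then $\Pr(|Y-\E Y|\ge t)\le2e^{-2mt^2}$. If instead $Y$ is the mean of a symmetric $[0,1]$-valued function over all $j$-subsets of $m$ i.i.d.\ variables, the bound holds with $\lfloor m/j\rfloor$ in place of $m$.
\end{lemma}

\begin{lemma}[Bonami's inequality; \citealp{OD}, Chapter 9]\label{lem:bonami}
If $F(w)=\sum_S\hat F(S)\prod_{j\in S}w_j$ on the uniform cube and $q\ge2$, then $\|F\|_q^2\le\sum_S(q-1)^{|S|}|\hat F(S)|^2$.
\end{lemma}

\noindent For complex $F$ this follows by treating the real and imaginary parts separately.

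\subsection{Random neurons on nearly orthogonal sets}

A set $X\subseteq\pmo^N$ is \emph{$\delta$-spread} if $|x\cdot z|\le\delta N$ for all distinct $x,z\in X$. In the next two lemmas $\delta>0$ is sufficiently small and $N\ge\delta^{-12}$.

\begin{lemma}\label{lem:row}
Let $X\subseteq\pmo^N$ be $\delta$-spread with $|X|\ge e^{\delta^4N}$. Let $w\in\pmo^N$ be uniform, and let $p(t)$ be the fraction of $x\in X$ with $w\cdot x=t$. With probability $1-e^{-\Omega(1/\delta)}$ both of the following hold:
\begin{enumerate}
\item[(i)] $p(t)\le2/\sqrt N$ for every $t$;
\item[(ii)] $p(t)\ge1/(3\sqrt N)$ for every integer $t$ such that $|t|\le\sqrt N$ and $w\cdot x\equiv t\pmod4$ on at least half of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\prod_jx_j$ the parity of $x$. For fixed $w$, the two parities correspond to the two possible residues of $w\cdot x$ modulo $4$. A parity class with fewer than $|X|/N$ members contributes at most $1/N$ to $p(t)$ and plays no part in (ii). Let $X'$ be a parity class with at least $|X|/N$ members, and define $p'$ for $X'$ as $p$ was defined for $X$. It suffices to show that
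\begin{equation}\label{eq:llt}
\big|\sqrt N\,p'(t)-\sqrt{8/\pi}\,e^{-t^2/2N}\big|\le1/4
\end{equation}
for all $t$ in the residue class of $X'$. For these $t$,
\[
p'(t)=\frac2\pi\int_{-\pi/4}^{\pi/4}e^{-\mathrm it\xi}\big(\cos^N\xi+Z_\xi\big)\,d\xi,\qquad Z_\xi=\avg_{x\in X'}e^{\mathrm i\xi w\cdot x}-\cos^N\xi .
\]
The term $\cos^N\xi$ contributes $(\sqrt{8/\pi}\,e^{-t^2/2N}+o(1))/\sqrt N$, uniformly in $t$. It remains to bound $\int|Z_\xi|\,d\xi$.

Let $c=10^{-4}$ and $q=c/\delta$, and suppose first that $|\xi|\le\delta^3$. We have $e^{\mathrm i\xi w\cdot x}=\cos^N\xi\prod_j(1+\mathrm i\,w_jx_j\tan\xi)$ and $q\tan^2\xi\le2q\xi^2\le1$. So Lemma~\ref{lem:bonami} gives
\begin{align*}
\|Z_\xi\|_q^2&\le\cos^{2N}\xi\ \avg_{x,z\in X'}\Big[\prod_j(1+q\,x_jz_j\tan^2\xi)-1\Big]\\
&\le e^{-N\xi^2}\big(e^{2cN\xi^2}-1\big)+e^{2qN\xi^2}/|X'|
\ \le\ 2cN\xi^2e^{-N\xi^2/2}+e^{-\Omega(\sqrt N)}.
\end{align*}
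By Minkowski's inequality, $\int_{|\xi|\le\delta^3}|Z_\xi|\,d\xi$ has $L^q$ norm at most $(4\sqrt{2c}+o(1))/\sqrt N\le1/(16\sqrt N)$. It therefore exceeds $1/(8\sqrt N)$ with probability at most $2^{-q}$.

Now suppose $\delta^3\le|\xi|\le\pi/4$. Distinct points of $X'$ differ in at least $N/3$ places, so
\[
\E|Z_\xi|^2\le(\cos2\xi)^{N/3}+1/|X'|=e^{-\Omega(\sqrt N)}.
\]
By Markov's inequality this range contributes at most $1/N$, except with probability $e^{-\Omega(\sqrt N)}$. This proves \eqref{eq:llt}.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $X\subseteq\pmo^N$ be $1.1\delta$-spread, let $t_1,\dots,t_m\in[-2,2]$ be fixed, and let $w_1,\dots,w_m$ be independent and uniform in $\pmo^N$. Except with probability $2|X|^2e^{-\delta^2m/50}$, the map $x\mapsto(\sgn(w_i\cdot x+t_i))_{i\le m}$ is injective on $X$ and has a $\delta$-spread image.
\end{lemma}

\begin{proof}
For distinct $x,z\in X$ write $w_i\cdot x=P+Q$ and $w_i\cdot z=P-Q$. Here $P$ and $Q$ are independent sums of $(N\pm x\cdot z)/2$ random signs. Use the Berry--Esseen theorem to replace $P$ and then $Q$ by Gaussians, and then drop $t_i$. This shows that the product of the two $i$th outputs has mean $\frac2\pi\arcsin(x\cdot z/N)+O(N^{-1/2})$, which is at most $0.8\delta$ in absolute value. Now apply Lemma~\ref{lem:hoeff} and a union bound over pairs.
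\end{proof}

A \emph{family} is a $1.1\rho$-spread subset of $\pmo^N$, where $u/2\le N\le2\lambda u$, whose size is between $e^{B/4}$ and $e^B$. Lemma~\ref{lem:row} with $\delta=1.1\rho$ applies to a family, and so does Lemma~\ref{lem:layer} with $\delta=\rho$ and $m\ge u/2$. Both fail with negligible probability. Inserting or deleting $o(\rho u)$ coordinates, such as the bias coordinate, turns a $\rho$-spread set into a $1.1\rho$-spread set of the same size. We use this without comment.

Passing from $X$ to a subset $X'$ \emph{costs} $\ln(|X|/|X'|)$. Let $1\le\tau\le\sqrt N/100$. When a new random row $w$ is revealed, Lemma~\ref{lem:row} allows each of the following operations.
\begin{itemize}
\item \emph{Pinning.} Given $t\equiv N\pmod2$ with $|t|\le\sqrt N-2$, keep a subset on which $w\cdot x$ is constant and equal to $t$ or $t+2$. The cost is $O(\lambda)$.
\item \emph{Clearing at level $\tau$.} Keep the points with $|w\cdot x|>\tau$. The cost is $O(\tau/\sqrt u)$, and so $O(\tau\lambda\sqrt u)$ for all the rows of a layer.
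\item \emph{Splitting.} Keep the points with $w\cdot x>\tau$, or those with $w\cdot x<-\tau$. Each set contains at least $1/20$ of the points.
\end{itemize}
We reveal rows one at a time, so the current subset is independent of the next row. Total costs will always be $o(B)$, so the current subset remains a family.

\subsection{Neighbouring patterns in every layer}

Call the first $b/2$ coordinates of a layer its \emph{core}. Cover the coordinates of each layer by $O(\lambda^8)$ fixed \emph{blocks} of size $b$, each containing the core. A \emph{probe set} for a block $J$ of layer $l$ is a set $X\subseteq\pmo^{U_l}$ such that
\begin{itemize}
\item $\{\bar x:x\in X\}$ is a family of size at least $e^{B/2}$;
\item every $x\in X$ equals $1$ on $J$, and $x^T\in S_l$ for all $T\subseteq J$ with $|T|\in\{0,1,r\}$.
\end{itemize}

\begin{lemma}\label{lem:probe}
Except with negligible probability, every block of every layer $0\le l\le L$ has a probe set.
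\end{lemma}

\begin{proof}
Put $k_1=r^3$, $\delta=k_1^{-2}$ and $k=\delta^{-12}=O(\lambda^{3600})$. We find three kinds of structure in $S_l$. For $l=0$ all three exist, because $S_0$ is the whole cube and random sets of the sizes below are spread by Lemma~\ref{lem:hoeff}. For $l\ge1$ we condition on the earlier layers and use the randomness of $A_l$.

\emph{Step 1.} We show that $S_l\supseteq K_l\times X_l$, where $K_l\subseteq\pmo^k$ is $\delta$-spread of size $\lceil e^{\delta^3k}\rceil$, and $X_l\subseteq\pmo^{U_l-k}$ is $\rho$-spread of size $e^{B-o(B)}$. Start with $|X_0|=\lfloor e^B\rfloor$.

Divide each row of $A_l$ into an inner part, which acts on the first $k$ coordinates, and an outer part, which acts on the rest and includes the bias. Reveal the outer parts, working with the set $X_{l-1}$. Pin the first $k$ of them to values $t_i\in[-2,2]$ and clear the others at level $k$. Let $X'$ be the set that remains. On $(z,x)\in K_{l-1}\times X'$ the first $k$ neurons depend only on $z$, and the other neurons are the signs of their outer parts. So the image of $K_{l-1}\times X'$ is a product $K_l\times X_l$.

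Apply Lemma~\ref{lem:layer} to $K_{l-1}$ and the first $k$ inner parts, which are independent of the $t_i$. Apply it also to the whole of $X_{l-1}$ and the last $U_l-k$ outer parts. Both maps are injective with suitably spread images. The cost is $O(k\lambda\sqrt u)$ per layer, and $Lk\lambda\sqrt u=o(B)$.

\emph{Step 2.} We show that $S_l\supseteq\pmo^{k_1}\times Y_l$, with $Y_l$ a $\rho$-spread set of size $e^{B-o(B)}$. Start from $K_{l-1}\times X_{l-1}$ and proceed as in Step 1, but pin only the first $k_1$ outer parts and clear all the others. Then reveal the inner parts of these $k_1$ rows one at a time. The signs of the rows revealed so far cut $K_{l-1}$ into cells. By Lemma~\ref{lem:row} in dimension $k$, the next row splits every cell into two parts, each with at least $1/20$ of its points. The lemma applies because all cells have size at least $20^{-k_1}e^{\delta^3k}\ge e^{\delta^4k}$. The total failure probability is $2^{k_1}e^{-\Omega(k_1^2)}$. Thus all $2^{k_1}$ sign patterns occur.

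\emph{Step 3.} Fix a block $J$ of layer $l$ and start from $\pmo^{k_1}\times Y_{l-1}$. The inner part $w_j$ of row $j$ now has length $k_1$. For $T\subseteq J$ with $|T|\in\{0,1,r\}$ let
\[
z_T=-\sgn\Big(\sum_{j\in T}w_j\Big)\in\pmo^{k_1},\qquad t_0=\frac{k_1}{4\sqrt r}.
\]
Each $w_j\cdot z_T$ is a sum of $k_1$ independent signs. Its mean is $0$ for $j\notin T$. For $j\in T$ its mean is at most $-2t_0$, since a majority of $r$ signs has correlation at least $1/(2\sqrt r)$ with each of them. Hence, except with probability $u^{O(r)}e^{-\Omega(r^2)}$, for all such $T$,
\[
w_j\cdot z_T>-t_0\quad(j\in J\setminus T),\qquad w_j\cdot z_T<-t_0-4\quad(j\in T).
\]
Pin the outer parts of the rows in $J$ to values in $[t_0,t_0+4]$, and clear the other outer parts at level $k_1$. The cost is $O(b\lambda+k_1\lambda\sqrt u)=o(B)$. For a surviving $y$ put $x=\Phi_{A_l}(z_\emptyset,y)$. Then $x$ equals $1$ on $J$, and $\Phi_{A_l}(z_T,y)=x^T$. By Lemma~\ref{lem:layer} for the rows outside $J$, and because $b=o(\rho u)$, these $x$ form a probe set.
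\end{proof}

\subsection{Exposing one neuron}

Fix $1\le l\le L$. Write $A=A_l$, and from now on write $A(i)$ for its $i$th row and $A(i,j)$ for the weight from coordinate $j$ to neuron $i$. Let $g:\pmo^{U_l}\to\pmo$ be the function computed by everything after layer $l$. It is independent of $A$. A pattern $x$ \emph{exposes} neuron $i$ at level $\tau$ if, with $y=\Phi_A(x)$,
\[
|A(i)\cdot\bar x|=1,\qquad |A(i')\cdot\bar x|>\tau\ \text{ for all }i'\ne i,\qquad g(y)\ne g(y^{\{i\}}).
\]

\begin{lemma}\label{lem:expose}
Fix the first $l-1$ layers, a probe set $X$ in layer $l-1$, a neuron $i$ of layer $l$, and $\tau\in\{s,s'\}$. Except with negligible probability, at least a fraction $\exp(-O(\tau\lambda\sqrt u))$ of $X$ exposes $i$ at level $\tau$.
\end{lemma}

\begin{proof}
Pin row $i$ to $-1$ or $1$ and clear the other rows at level $\tau$. The cost is $O(\tau\lambda\sqrt u)=o(B)$. By Lemma~\ref{lem:layer}, $\Phi_A$ maps $X$ injectively onto a $\rho$-spread set. It remains to make $g$ depend on neuron $i$.

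\emph{Case $l=L$.} Before revealing the last row to be cleared, keep the larger of the two classes given by the product of the outputs of the rows already cleared. Then split with the last row. This gives two subsets, each at an extra cost $O(1)$. Delete coordinate $i$ from their images $\bar y$. We obtain two families of even dimension $U_L$, each of constant parity, and the two parities are opposite. Now reveal $v$. On one of the two families, $\sum_{j\ne i}v_j\bar y_j\equiv0\pmod4$. By Lemma~\ref{lem:row} this sum is zero on a subset of cost $O(\lambda)$. There the output is $v_iy_i$, and it changes with $y_i$.

\emph{Case $l<L$.} A uniform row gives the signs $(+,-)$ to any two distinct patterns with probability $\Omega(1/\sqrt{\lambda u})$. To see this, write the two sums as $P+Q$ and $P-Q$. If the patterns differ in an odd number of places, use the event $P=0$, $Q\ge1$. Otherwise use $|P|=1$, $Q\ge2$.

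Send the pairs $(y,y^{\{i\}})$ through layers $l+1,\dots,L-1$. A given pair merges with probability at most $L\exp(-\Omega(\sqrt{u/\lambda}))$. By Markov's inequality, except with negligible probability at least half of the pairs arrive in layer $L-1$ as pairs $(z,z')$ with $z\ne z'$. Keep these. By Lemma~\ref{lem:layer} at each layer, their first members are distinct and form a family, and so do their second members.

Condition on $v$ and multiply row $j$ of $A_L$ by $v_j$, which leaves it uniform. The output on $z$ is then the sign of $v_0$ plus the sum of the signs that the rows give to $z$. Let $\Sigma$ and $\Sigma'$ be these totals for $z$ and $z'$ over the rows revealed so far. Put $m=\lceil\lambda^3\sqrt u\rceil$ and reveal all but the last $m$ rows. By Lemma~\ref{lem:hoeff} and Markov's inequality, except with negligible probability at least half of the pairs have $|\Sigma|,|\Sigma'|\le m/2$. Keep those with the most common such value of $(\Sigma,\Sigma')$. By symmetry assume $\Sigma\ge\Sigma'$. Treat each remaining row as follows.
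\begin{enumerate}
\item If it gives $(+,-)$ to at least a fraction $1/u$ of the current pairs, keep those pairs.
\item Otherwise, splitting the two families shows that $(+,+)$ and $(-,-)$ each occur for at least a fraction $1/20-1/u$. Keep the outcome that moves $\Sigma+\Sigma'$ towards zero, or either outcome if it is zero.
\end{enumerate}
The expected fraction with signs $(+,-)$ is $\Omega(1/\sqrt{\lambda u})$, so the first case has conditional probability $\Omega(1/\sqrt{\lambda u})$ at every row. Except with negligible probability it occurs $a\ge2$ times. At the end,
\[
(\Sigma-\Sigma')/2\ge a,\qquad|\Sigma+\Sigma'|/2\le\max\{1,\,m/2-(m-a)\}<a .
\]
Thus $\Sigma>0>\Sigma'$, and the two outputs differ. The extra cost is $O(m\lambda)=O(\tau\lambda\sqrt u)$.
\end{proof}

\subsection{A test for true neurons}

In this subsection $I$ is any finite set, and $\zeta_1,\dots,\zeta_r$ are independent and uniform in $\pmo^I$, with sum $Z$.

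\begin{lemma}\label{lem:smooth}
If $\Psi:\mathbb Z^I\to[-1,1]$ and $F(\zeta_1)=\E[\Psi(Z)\mid\zeta_1]$, then $\sum_Sr^{|S|}\hat F(S)^2\le1$.
\end{lemma}

\begin{proof}
The coordinates are independent and the summands are exchangeable, so $\E[\prod_{i\in S}\zeta_1(i)\mid Z]=\prod_{i\in S}(Z(i)/r)$. Hence $r^{|S|/2}\hat F(S)=\E[\Psi(Z)\prod_{i\in S}(Z(i)/\sqrt r)]$. The products on the right are orthonormal, and Bessel's inequality applies.
\end{proof}

Let $J$ be a block. Call $e\in\pmo^J$ \emph{balanced} if $|\sum_je_j|\le b/\sqrt r$.

\begin{lemma}\label{lem:test}
Fix any $\Psi:\mathbb Z^I\to\pmo$, and let $\omega_j$, $j\in J$, be independent and uniform in $\pmo^I$. With probability $1-e^{-\Omega(dr)}$ the following holds. If $e$ is balanced and
\begin{equation}\label{eq:test}
\Psi\Big(\sum_{j\in T}\omega_j\Big)=\sgn\sum_{j\in T}e_j
\end{equation}
for all but a fraction $2b^{-3}$ of the $r$-subsets $T\subseteq J$, then $e$ is within Hamming distance $d$ of $(\epsilon\,\omega_j(i))_{j\in J}$ for some $i\in I$ and $\epsilon\in\pmo$.
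\end{lemma}

\begin{proof}
\emph{Step 1: $e_j$ is a function of $\omega_j$.} Suppose $e$ satisfies the hypotheses. A random $(r-1)$-subset $R\subseteq J$ has $\sum_{j\in R}e_j=0$ with probability $\Omega(r^{-1/2})$. This holds for sampling with replacement because $e$ is balanced, and sampling without replacement changes the probability by at most $r^2/b$. The probability that \eqref{eq:test} fails on $R\cup\{j\}$ for some $j\notin R$ is at most $2b^{-2}$. So there is an $R$ for which
\[
e_j=\psi(\omega_j)\quad\text{for all }j\in J'=J\setminus R,\qquad\text{where }\psi(\zeta)=\Psi\Big(\zeta+\sum_{j\in R}\omega_j\Big).
\]
We will take a union bound over the at most $b^r$ choices of $R$. Fix $R$ and condition on $(\omega_j)_{j\in R}$, so that $\psi$ is a fixed function. Define
\[
\eta(\zeta_1)=\Pr\Big[\Psi(Z)\ne\sgn\sum_{t=1}^r\psi(\zeta_t)\ \Big|\ \zeta_1\Big].
\]
Consider the means of $\psi(\omega_j)$ and of $\eta(\omega_j)$ over $j\in J'$. Consider also, for each $j\in J'$, the fraction of $r$-subsets $T\subseteq J'$ containing $j$ on which $\Psi(\sum_{T}\omega_t)\ne\sgn\sum_{T}\psi(\omega_t)$. By Lemma~\ref{lem:hoeff}, except with probability $O(b)e^{-\Omega(b/r^9)}$, these quantities are all within $r^{-4}/4$ of $\E\psi$, $\E\eta$ and $\eta(\omega_j)$ respectively. If some $e$ as above goes with $R$, the fractions are $O(b^{-2})$, and therefore
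\begin{equation}\label{eq:cond}
|\E\psi|\le2/\sqrt r,\qquad\E\eta\le r^{-4},\qquad\eta(\omega_j)\le r^{-4}\quad(j\in J').
\end{equation}
The first two conditions do not involve $(\omega_j)_{j\in J'}$, and we may assume that they hold.

\emph{Step 2: $\psi$ is close to a signed coordinate.} We have
\[
\E\Big[\sgn\sum_t\psi(\zeta_t)\ \Big|\ \zeta_1\Big]=\beta_0+\beta_1\psi(\zeta_1),\qquad\beta_1=\Pr\Big[\sum_{t\ge2}\psi(\zeta_t)=0\Big]=\Omega(r^{-1/2}),
\]
for a constant $\beta_0$. With $F$ as in Lemma~\ref{lem:smooth}, it follows that $\|F-\beta_0-\beta_1\psi\|_4\le2\|\eta\|_4\le2/r$. By Lemmas~\ref{lem:bonami} and~\ref{lem:smooth}, the part of $F$ of degree at least two has $L^4$ norm at most $3/r$. Dividing by $\beta_1$, we obtain an affine function $\ell(\zeta)=a_0+\sum_{i\in I}a_i\zeta(i)$ with $\|\psi-\ell\|_4=O(r^{-1/2})$.

Since $\psi^2=1$, we have $\|\ell^2-1\|_2\le\|\ell-\psi\|_4\|\ell+\psi\|_4=O(r^{-1/2})$. The mean and variance of $\ell^2$ now give
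\[
\sum_ia_i^2=1+O(r^{-1/2}),\qquad\sum_{i\ne j}a_i^2a_j^2=O(1/r),
\]
where the index $0$ is included. The second sum is at least $(\sum_i a_i^2)(\sum_i a_i^2-\max_i a_i^2)$. So one coefficient is $\epsilon+O(r^{-1/2})$ with $\epsilon=\pm1$, and the squares of the others sum to $O(1/r)$. The large coefficient is not $a_0=\E\psi+O(r^{-1/2})$, so it is $a_i$ for some $i\in I$. By Lemma~\ref{lem:bonami}, $\|\psi-\epsilon\zeta(i)\|_4=O(r^{-1/2})$. Therefore the set
\[
D=\{\zeta:\psi(\zeta)\ne\epsilon\zeta(i)\}
\]
has probability $O(r^{-2})$.

\emph{Step 3: errors that pass the test are exponentially rare.} Let $\mathcal E$ be the event $\sum_{t\ge2}\zeta_t(i)=0$. It has probability $\Omega(r^{-1/2})$ and is independent of $\zeta_1$. Put
\[
Q(\zeta_1)=\Pr[\Psi(Z)\ne\epsilon\zeta_1(i)\mid\zeta_1,\mathcal E].
\]
Given $\mathcal E$, each of $\zeta_2,\dots,\zeta_r$ is still uniform, so one of them lies in $D$ with probability $O(1/r)$. If none does, then $\sgn\sum_t\psi(\zeta_t)=\psi(\zeta_1)$. Hence
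\[
|Q(\zeta)-\mathbf 1_D(\zeta)|=O\big(1/r+\sqrt r\,\eta(\zeta)\big)\quad\text{for every }\zeta .
\]
By \eqref{eq:cond}, $\E Q=o(1)$, and $Q(\omega_j)\ge1/2$ for every $j\in J'$ with $\omega_j\in D$.

Fix the value of $\zeta_1(i)$. On $\mathcal E$ this fixes $Z(i)$, and the other coordinates are independent of $\mathcal E$. So, as a function on $\pmo^{I\setminus\{i\}}$, $Q$ has the form in Lemma~\ref{lem:smooth}, and its mean is $o(1)$. With $q=r/256$, Lemmas~\ref{lem:bonami} and~\ref{lem:smooth} give $\|Q-\E Q\|_q\le\sqrt{q/r}=1/16$. Thus $\Pr(Q\ge1/2)\le4^{-q}$, for either value of $\zeta_1(i)$.

If $e$ is farther than $d$ from $(\epsilon\omega_j(i))_j$, then at least $d-r$ of the independent vectors $\omega_j$, $j\in J'$, have $Q(\omega_j)\ge1/2$. Altogether the lemma fails with probability at most
\[
b^r\Big(O(b)\,e^{-\Omega(b/r^9)}+(b\,4^{-q})^{d-r}\Big)=e^{-\Omega(dr)},
\]
because $\ln b\le\lambda=o(r)$, $r=o(d)$ and $dr=o(b/r^9)$.
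\end{proof}

\subsection{Recovering one layer}

\begin{lemma}\label{lem:recover}
Fix the first $l-1$ layers, where $1\le l\le L$, so that every block $J$ of layer $l-1$ has a probe set $X_J$. There is a rule which, from the restriction $f$ of $g\circ\Phi_A$ to $S_{l-1}$, returns $A$ up to reordering and negating rows, except with negligible probability.
\end{lemma}

\begin{proof}
For each block draw a sample $X_J^*$ of $\lceil\exp(\lambda^{28}\sqrt u)\rceil$ independent uniform points from $X_J$. Call a balanced $e\in\pmo^J$ a \emph{reading} on $J$ if there is an $x\in X_J^*$ such that $f(x^T)=\sgn\sum_{j\in T}e_j$ for all but a fraction $b^{-3}$ of the $r$-subsets $T\subseteq J$. Given the samples, the readings depend only on $f$. Call $(A,g)$ \emph{good} if:
\begin{enumerate}
\item[(a)] every row of $A$ is balanced on every block, and on the core the $2U_l$ signed rows $\pm A(i)$ have mutual Hamming distances greater than $2d$;
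\item[(b)] for every $i$ and $J$, the restriction of $A(i)$ or of $-A(i)$ to $J$ is a reading;
\item[(c)] every reading on a block $J$ is within distance $d$ of the restriction of a signed row to $J$;
\item[(d)] for every $i$ and $J$, some $x\in X_J$ exposes $i$ at level $s'$.
\end{enumerate}
We first show that each condition fails with negligible probability. For (a) this follows from Lemma~\ref{lem:hoeff}, and for (d) from Lemma~\ref{lem:expose}.

For $x\in X_J$ and $T\subseteq J$ we have
\begin{equation}\label{eq:shift}
A(i)\cdot\overline{x^T}=A(i)\cdot\bar x-2\sum_{j\in T}A(i,j).
\end{equation}
Under (a), the sum in \eqref{eq:shift} has mean at most $\sqrt r$ in absolute value over random $r$-subsets $T$. Since $s\sim\lambda\sqrt r$, Lemma~\ref{lem:hoeff} shows that all but a fraction $b^{-3}$ of these $T$ satisfy
\begin{equation}\label{eq:mild}
\Big|2\sum_{j\in T}A(i,j)\Big|\le s\quad\text{for all rows }i.
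\end{equation}

\emph{Condition (b).} By Lemma~\ref{lem:expose}, a fraction $\exp(-O(\lambda^{27}\sqrt u))$ of $X_J$ exposes $i$ at level $s$. So, except with negligible probability, $X_J^*$ contains such a point $x$. For $T$ satisfying \eqref{eq:mild}, the other neurons have the same outputs at $x^T$ as at $x$, while neuron $i$ outputs $-\sgn\sum_{j\in T}A(i,j)$. As $g$ depends on neuron $i$ there, (b) follows.

\emph{Condition (c).} For $x\in X_J^*$ let $I_x$ be the set of rows with $|A(i)\cdot\bar x|\le s$. Its size is binomial with mean $O(\lambda^{27}\sqrt u)$. It exceeds $\lambda^{29}\sqrt u$ with probability at most $\exp(-\lambda^{29}\sqrt u)$, so we may assume that this happens at no sample point.

Now fix $J$, a point $x\in X_J^*$, any set $I$ of at most $\lambda^{29}\sqrt u$ rows, and any integer vector $\mu\in[-s,s]^I$. For $z\in\mathbb Z^I$, let $\Psi(z)$ be the value of $g$ on the pattern that equals $\sgn(\mu-2z)$ on $I$ and $\Phi_A(x)$ outside $I$. This function depends only on $g$ and on the rows outside $I$. It is therefore independent of the columns $\omega_j=(A(i,j))_{i\in I}$, $j\in J$, and Lemma~\ref{lem:test} applies. There are $\exp(O(\lambda^{30}\sqrt u))$ choices of $(J,x,I,\mu)$, whereas $dr\ge\lambda^{31}\sqrt u$. So, except with negligible probability, the conclusion of Lemma~\ref{lem:test} holds for all of them at once.

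In particular it holds for $I=I_x$ and $\mu=(A(i)\cdot\bar x)_{i\in I}$. For that choice, $f(x^T)=\Psi(\sum_{j\in T}\omega_j)$ whenever $T$ satisfies \eqref{eq:mild}. A reading at $x$ thus satisfies the hypothesis of Lemma~\ref{lem:test}, and (c) follows.

\emph{Uniqueness.} By averaging, fix samples for which $(A,g)$ is good except with negligible probability. The rule returns the matrix of any good pair that produces $f$. We must show that two good pairs $(A,g)$ and $(A',g')$ with the same $f$ have the same rows up to order and sign.

By (b) for $A'$ and (c) for $A$, each row of $A'$ is, on each block, within distance $d$ of a signed row of $A$. By (a) for $A$, it is the same signed row on every block, since every block contains the core. By (a) for $A'$, different rows of $A'$ correspond to different rows of $A$. Reorder and negate the rows of $A'$, adjusting $g'$, so that $A'(i)$ corresponds to $A(i)$. Then $A'(i)$ and $A(i)$ differ in $O(\lambda^8d)=o(s')$ entries.

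Fix $i$ and $J$, and take $x$ from condition (d) for $(A,g)$. In both $A$ and $A'$, every neuron other than $i$ has a sum of absolute value greater than $s'/2$ at $x$. These neurons are therefore constant on $x$ and the points $x^{\{j\}}$, $j\in J$. Let $\mu=A(i)\cdot\bar x\in\pmo$. Then
\[
\{j\in J:f(x^{\{j\}})\ne f(x)\}=\{j\in J:A(i,j)=\mu\},
\]
and this set is not empty by (a). So neuron $i$ of $A'$ switches under some single negation, which forces $\mu'=A'(i)\cdot\bar x\in\pmo$, and $g'$ responds to that switch. The set therefore also equals $\{j\in J:A'(i,j)=\mu'\}$. Hence $A'(i)=\mu\mu'A(i)$ on $J$. The two rows are close, so $\mu=\mu'$ and they agree on $J$. The blocks cover all coordinates, and then $\mu=\mu'$ shows that the biases agree as well.
\end{proof}

The output neuron is recovered by the last part of this argument. Fix all hidden layers so that every block of layer $L$ has a probe set. Except with negligible probability, $v$ is balanced on each block $J$, and pinning gives an $x\in X_J$ with $\mu=v\cdot\bar x\in\pmo$. Suppose $v'$ computes the same function on $S_L$. Its output at $x$ is $\mu$, and it changes at $x^{\{j\}}$ exactly when $v_j=\mu$. So $v'\cdot\bar x=\mu$ and $v'=v$ on $J$. It follows that $v'=v$.

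\subsection{Counting the classes}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $O_l$ be the $G$-orbit of $(A_1,\dots,A_l)$, and let $O_{L+1}$ be the orbit of $\theta$. We claim that for $1\le l\le L+1$ a fixed rule finds $O_l$ from $(h_\theta,O_{l-1})$, except with negligible probability.

In each possible orbit $O_{l-1}$ choose a representative. Choose one with probe sets in layer $l-1$ whenever the orbit contains one. By Lemma~\ref{lem:probe} this is the case except with negligible probability. An element of $G$ that takes one member of $O_{l-1}$ to another gives a bijection between their completions to full states, and it preserves $h_\theta$ and $O_l$. So the law of $(h_\theta,O_l)$ given $O_{l-1}$ is the same as its law given that the first $l-1$ layers equal the representative. Given those layers, $h_\theta$ determines $f$ on $S_{l-1}$. Lemma~\ref{lem:recover}, or the paragraph after it when $l=L+1$, now proves the claim.

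Composing these rules, we recover the orbit of $\theta$ from $h_\theta$ for all but a negligible fraction $\varepsilon_1$ of the states. Let $M=2^W/|G|$. The correctly recovered orbits have distinct functions, and each has at most $|G|$ states. Hence $|\HH|\ge(1-\varepsilon_1)M$.

By Burnside's Lemma, which \citet{SMA} used for the permutations alone, the number $N$ of orbits is the average number of states fixed by an element of $G$. Consider an element that moves or negates $m_l$ neurons in layer $l$. There are at most $\prod_l(2U_l)^{m_l}$ such elements. If a neuron is negated without being moved, its bias changes and no state is fixed. Otherwise, in a fixed state, one row in each nontrivial cycle determines the other rows of that cycle. So the fraction of fixed states is at most $\prod_l2^{-um_l/2}$. Therefore
\[
|\HH|\le N\le M\prod_{l=1}^L\sum_{m\ge0}\big(2\lambda u\,2^{-u/2}\big)^m=(1+\varepsilon_2)M,\qquad\varepsilon_2=e^{-\Omega(u)} .
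\]
This proves the formula for $|\HH|$. Finally, at most $2(N-|\HH|)\le2(\varepsilon_1+\varepsilon_2)M$ orbits share their function with another orbit. They contain at most $2(\varepsilon_1+\varepsilon_2)2^W$ states.
\end{proof}

\section{Proof of Theorem~\ref{thm:best}}\label{app:best}

\begin{proof}
Note that $\alpha(1+\beta)=\kappa$. Take one hidden layer of even breadth $\alpha n-O(1)$, followed, if $\beta>0$, by one of even breadth $\beta n-O(1)$. This can be done with $\kappa n^2-O(n)\le W\le\kappa n^2$. Theorem~\ref{thm:count} and Stirling's formula show that a maximising architecture has
\[
\Delta:=\kappa n^2-\log_2|\HH|\le(\alpha+\beta+o(1))\,n\log_2n .
\]

Consider a maximising architecture. Working from the first layer to the last, we can use $G$ to make every hidden bias $1$ and to sort the rows of each layer. Counting multisets of rows gives
\[
|\HH|\le2^{U_L+1}\prod_{l=1}^L\binom{2^{U_{l-1}}+U_l-1}{U_l}.
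\]
The $l$th binomial coefficient is at most $2^{U_{l-1}U_l}$, so $\sum_{l\ge1}U_l\le\Delta=O(n\log n)$. When $U_l\le2^{U_{l-1}}$, it is also at most $2^{(U_{l-1}+1)U_l}/U_l!$.

Let $m$ be the first layer with $U_m\le1.5\log_2n$, or let $m=L$ if there is none. For $l\le m$ we have $2^{U_{l-1}}>n^{1.5}\ge U_l$, so the second bound applies to these layers. The part of the network after layer $m$ is either a Boolean function on at most $n^{1.5}$ patterns or the output neuron alone. In both cases it has $2^{o(n^2)}$ possibilities. These two observations give
\begin{equation}\label{eq:two}
\sum_{l=1}^m\log_2U_l!\le\Delta,\qquad\sum_{l=1}^mU_{l-1}U_l\ge(\kappa-o(1))n^2 .
\end{equation}

Put $x_l=U_l/n$ if $0\le l\le m$ and $U_l\ge n/\ln^2n$, and put $x_l=0$ otherwise. The terms of the second sum that involve a layer of breadth below $n/\ln^2n$ add up to at most $2(n/\ln^2n)\sum_{l\ge0}U_l=o(n^2)$. Let $P=x_1+x_3+\cdots$ and $Q=x_2+x_4+\cdots$. By \eqref{eq:two} and Stirling's formula,
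\begin{gather}
(1-o(1))(P+Q)\,n\log_2n\le\Delta,\label{eq:loss}\\
\kappa-o(1)\le\sum_{l\ge1}x_{l-1}x_l\le P(1+Q)-(P-x_1)-x_1(Q-x_2).\label{eq:pairs}
\end{gather}
The last inequality holds because $x_0=1$, so $P(1+Q)$ is the sum of $x_ix_j$ over all odd $i$ and even $j$, and the subtracted terms come from pairs that are not adjacent.

The minimum of $P+Q$ subject to $P,Q\ge0$ and $P(1+Q)\ge\kappa$ is attained only at $(\alpha,\beta)$. By \eqref{eq:loss}, \eqref{eq:pairs} and the upper bound on $\Delta$, every limit point of $(P,Q)$ is such a minimiser. So $(P,Q)\to(\alpha,\beta)$, and \eqref{eq:loss} gives $\Delta=(\alpha+\beta+o(1))n\log_2n$.

The two subtracted terms in \eqref{eq:pairs} must now tend to zero, so $x_1\to\alpha$ and $x_2\to\beta$. In particular $m\ge2$ if $L\ge2$, and so $U_1=(\alpha+o(1))n$ and $U_2=(\beta+o(1))n$. The first two hidden layers hold $(\kappa-o(1))n^2$ parameters, which leaves $o(n^2)$ for the rest.
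\end{proof}

\end{document}
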